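\documentclass[journal,onecolumn,11pt]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbf{E}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cL}{\mathcal{L}}
\numberwithin{equation}{section}

\begin{document}

\title{Non-asymptotic Equipartition Properties for Decoupled and Hidden Markov Sources}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The non-asymptotic equipartition property (NEP) of Yang and Meng describes the distribution of $-\ln p(X^n)$ for memoryless sources. Here it is established for finite-alphabet sources with memory. The first results cover every stationary source that is decoupled: $p(uv)\le Kp(u)p(v)$, and any two words can be joined by a word $w$ of length at most $K$ with $p(uwv)\ge p(u)p(v)/K$. No mixing rate is assumed, and every function of a finite irreducible Markov chain qualifies. Unless the source is flat, meaning that its possible words of each length are equiprobable up to a constant factor, its information spectrum is log-concave up to bounded smoothing and constant factors. It follows that for large $n$ the Chernoff bound with parameter $\lambda$ overestimates the tail by exactly the order $1+|\lambda|\sigma_n$, where $\sigma_n^2$ is the tilted information variance. This holds uniformly for $1-\lambda$ in compact subsets of $(0,\infty)$. For non-flat hidden Markov sources with a finite, irreducible and aperiodic chain, the tails are then determined with relative error $O(|\lambda|+n^{-1/2})$, without any positivity or forgetting condition. This gives the optimal fixed rate code length within $O(1)$ nats over the corresponding range of error probabilities, from constant to exponentially small. Berry--Esseen bounds for conditional entropy and mutual information are also obtained for any two functions of such a chain, whenever the variance is positive.
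\end{abstract}

\section{Introduction}

Consider a stationary ergodic source $X=\{X_i\}$ with finite alphabet $\cX$ and entropy rate $H$ in nats. Let $p(u)$ be the probability of a word $u$, and let $\imath(u)=-\ln p(u)$. The asymptotic equipartition property (AEP) says that
\begin{equation}
\frac1n\,\imath(X^n)\to H .
\end{equation}
Coding at a given block length requires more, namely the distribution of $\imath(X^n)$, which is called the information spectrum, including its far tails.

For independent and identically distributed (IID) sources, Yang and Meng \cite{YM} supplied this description and called it the non-asymptotic equipartition property (NEP). Following the tilting method of Bahadur and Ranga Rao \cite{BR}, they estimated the factor by which the Chernoff bound overshoots, in a single formula valid from small to large deviations. They then derived the tradeoff between rate and error probability in fixed rate source coding. Their aim was a tool that serves finite block lengths as the AEP serves infinite ones.

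The AEP, however, does not need independence, and from the beginning it was meant for sources driven by a finite-state mechanism. Refinements of it for sources with memory have relied on quantitative forgetting of the past \cite{Ibr,KV,Han}, or on a contraction hypothesis for matrix products \cite{GL,BHP}. A hidden Markov source with zero transition probabilities need not have such properties. Its filter may never forget its initial state \cite{Kai}, and the conditional probability of a possible next letter may be arbitrarily small. The difficulty is a real one, since the log-likelihood ratio of two such sources can have a non-Gaussian limit \cite{BCJP}.

In this paper we show that the NEP holds nevertheless. We first treat all sources obeying two elementary decoupling inequalities. By exchanging the tails of two words at a suitable crossing time, we prove that the information spectrum is approximately log-concave, apart from one explicit degenerate case. This yields the exact order of the tails, and a central limit theorem, without any mixing rate or spectral gap. For hidden Markov sources with an irreducible aperiodic chain, we then recover the full precision of the IID formula. As a result, the third-order expansion
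\[
nH+\sqrt n\,\sigma Q^{-1}(\epsilon)-\tfrac12\ln n+O(1)
\]
of the optimal code length, due to Strassen \cite{Str} in the IID case, holds for every non-degenerate source of this kind. Here $\sigma^2$ is the information variance rate and $Q$ is the standard Gaussian tail. Unlike those of \cite{YM}, our constants are not computed explicitly.

Section \ref{s2} proves log-concavity and the NEP for decoupled sources. Section \ref{s3} gives the strong NEP for hidden Markov sources, and Section \ref{s4} turns to conditional entropy and mutual information. Section \ref{s5} applies these results to coding.

\section{NEP With Respect to Entropy}\label{s2}

Call a word $u$ \emph{possible} if $p(u)>0$. We write $A\asymp B$ if $cB\le A\le CB$ for positive constants $c,C$.

\begin{definition}
A stationary source is \emph{decoupled} if there is an integer $K\ge1$ such that, for all words $u,v$,
\begin{align}
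p(uv)&\le K\,p(u)p(v),\label{U}\\
p(uwv)&\ge K^{-1}p(u)p(v)\quad\text{for some word $w$ with } |w|\le K.\label{L}
\end{align}
It is \emph{flat} if $p(x)\asymp e^{-|x|H}$ over all possible words $x$.
\end{definition}

A flat source is already equipartitioned up to a constant factor, so only non-flat sources need attention.

\emph{Example 1 (Hidden Markov Sources):} Let $X_i$ be a function of $S_i$, where $S$ is a stationary irreducible Markov chain with finitely many states. Random emissions are included by enlarging the state. For each state $a$ we have $\Pr\{X^{|v|}=v\mid S_0=a\}\le p(v)/\Pr\{S_0=a\}$, which gives \eqref{U}. For \eqref{L}, take the most likely state at the end of $u$ and the state from which $v$ is most likely, and connect them by a shortest path. If $S$ is aperiodic, all connecting paths can be given the same length.

Fix a compact interval $J\subset(0,\infty)$ containing $1$. Constants depend only on the source and on $J$ unless stated otherwise, and they may change from line to line. For $s\in J$, put $\lambda=1-s$ and define
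\[
Z_n(s)=\sum_{x\in\cX^n}p(x)^s,\qquad p_{n,s}(x)=\frac{p(x)^s}{Z_n(s)} .
\]
Let $m_n(s)$ and $\sigma_n^2(s)$ be the mean and variance of $\imath$ under the tilted law $p_{n,s}$.

For possible words $u,v$, define their \emph{join} $u*v$ as the word $uwv$ of \eqref{L}, extended by most likely next letters to length $|u|+|v|+K$. Each added letter costs at most $\ln|\cX|$, and $p(uwv)\le Kp(u)p(v)$. Hence
\begin{equation}\label{join}
|\imath(u*v)-\imath(u)-\imath(v)|\le C_*
\end{equation}
for a constant $C_*$. The word $u$ is a prefix of $u*v$, and at most $K+1$ pairs of given lengths have the same join.

Therefore $Z_{n+m}\le CZ_nZ_m$ and $Z_nZ_m\le CZ_{n+m+K}\le C'Z_{n+m}$. By Fekete's lemma, the convex function $\Lambda(s)=\lim n^{-1}\ln Z_n(s)$ exists, and
\begin{equation}\label{Z}
Z_n(s)\asymp e^{n\Lambda(s)}.
\end{equation}
Give each word the weight $q(u)=p(u)^se^{-|u|\Lambda(s)}$. The words of any one length have total weight $\asymp1$, and $q(u*v)\asymp q(u)q(v)$. If $uv$ is possible, then
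\begin{equation}\label{defect}
q(uv)=e^{-sD}q(u)q(v),\qquad D=\imath(uv)-\imath(u)-\imath(v)\ge-\ln K .
\end{equation}
We call $D$ the \emph{defect} of the cut between $u$ and $v$. It need not be bounded above.

We use the following result of Feng \cite[Theorem 5.5]{Feng}, applied to the function $p^s$.

\begin{lemma}\label{gibbs}
For a decoupled source and each $s>0$, there is a stationary ergodic measure $\mu_s$ with $\mu_s(u)\asymp q(u)$ over all words $u$, with constants that may depend on $s$.
\end{lemma}

In particular $\mu_1=p$, so a decoupled source is ergodic.

\begin{theorem}[Log-Concavity of the Information Spectrum]\label{t1}
Let $X$ be decoupled and not flat. For $\kappa>0$, put
\[
f(t)=p_{n,s}\{t\le\imath<t+1\},\qquad \bar f(t)=\sup_{y\in\mathbb R} e^{-\kappa|y-t|}f(y).
\]
There are positive constants $\kappa,c,C,L,n_0$ such that the following hold for all $s\in J$.
\begin{itemize}
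\item[(a)] For every $n$, there is a log-concave function $F$ with $\bar f\le F\le C\bar f$.
\item[(b)] As $n\to\infty$, $\sigma_n(s)\to\infty$ uniformly on $J$. For $n\ge n_0$, the fourth central moment of $\imath$ under $p_{n,s}$ is at most $C\sigma_n^4(s)$, and
\begin{align}
f(t)&\le C/\sigma_n(s)&&\text{for all }t,\label{up}\\
p_{n,s}\{|\imath-t|\le L\}&\ge c/\sigma_n(s)&&\text{if }|t-m_n(s)|\le c\,\sigma_n(s).\label{low}
\end{align}
\end{itemize}
\end{theorem}

The proof exchanges the tails of two words when the difference of their prefix informations first crosses a given level. The crossing may occur by a large jump. The next lemma lets us replace such a jump by a cheaper detour.

\begin{lemma}\label{detour}
Let $X$ be decoupled and not flat, and let $\eta>0$. There is a constant $C_\eta$ with the following property. For all $s\in J$ and $j\ge1$, there are sets $A_j,A'_j$ of possible words, all of one length $\ell_j\le C_\eta j$, such that:
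\begin{itemize}
\item each set has weight at least $e^{-\eta j}/C_\eta$;
\item $\imath\le C_\eta j$ on both sets;
\item $\imath(g')-\imath(g)\ge j$ for all $g\in A_j$ and $g'\in A_j'$.
\end{itemize}
\end{lemma}

\begin{IEEEproof}[Proof of Lemma \ref{detour}]
Put $\beta=\eta/4$, and let $R_0$ be a large number. We claim that for each $s$ there are $m$, $t$ and $R\ge R_0$ such that, among possible words of length $m$, both $\{\imath\le t\}$ and $\{\imath\ge t+R\}$ have weight greater than $e^{-\beta R}$.

Suppose not, and let $t_m$ be a median of $\imath$ under $p_{m,s}$. Then $\{|\imath-t_m|\ge R\}$ has weight at most $2e^{-\beta R}$ for all large $R$, uniformly in $m$. With $s'=s+\beta/2$, this gives $Z_m(s')\asymp Z_m(s)e^{-\beta t_m/2}$. Thus, for a fixed large $R_1$, we have $p_{m,s'}\asymp p_{m,s}$ on $\{|\imath-t_m|\le R_1\}$, a set whose probability is bounded below. The ergodic measures $\mu_s$ and $\mu_{s'}$ are then not mutually singular, so they are equal. Lemma \ref{gibbs} now gives $p(x)^{\beta/2}\asymp e^{|x|(\Lambda(s')-\Lambda(s))}$ for possible $x$. So the source is flat, a contradiction.

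By continuity in $s$, finitely many triples $(m,t,R)$ serve all $s\in J$. Let $k=\lceil 2j/R\rceil$. Form $A_j$ by successively joining $k$ words from the first set, and $A'_j$ likewise from the second. By \eqref{join}, the gap is at least $k(R-2C_*)$, and each weight is at least $(ce^{-\beta R})^k$, where $c$ does not depend on $R$. For $R_0$ large enough, these quantities are at least $j$ and $e^{-2\beta Rk}\ge e^{-\eta j-2\beta R}$, respectively. Lengths and informations grow at most linearly in $k$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{t1}]
We first show that, for small enough $\kappa$,
\begin{equation}\label{mid}
f(t-h)f(t+h)\le C\bar f(t)^2\qquad\text{for all $t$ and all }h\ge0 .
\end{equation}
This is immediate for $h\le1$, so let $h>1$. Take words $x,y$ of length $n$ with
\[
\imath(x)\in[t-h,t-h+1),\qquad \imath(y)\in[t+h,t+h+1).
\]
The prefix difference $\imath(y^k)-\imath(x^k)$ is zero at $k=0$ and exceeds $h$ at $k=n$. Let $k$ be the first index at which it exceeds $h$. Write
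\[
x=uav,\qquad y=u'a'v',\qquad |u|=|u'|=k-1,\quad a,a'\in\cX .
\]
By \eqref{U}, the numbers
\[
D_1=\imath(x)-\imath(u)-\imath(v)+\ln K,\qquad D_2=\imath(y)-\imath(u')-\imath(v')+\ln K
\]
are nonnegative, and $\imath(u'a')-\imath(u')\le D_2$. Say that the pair $(x,y)$ has class $j$ if $j-1\le D_1+D_2<j$. Since $\imath(ua)\ge\imath(u)$, a pair of class $j$ satisfies
\begin{align}
h-j\le\imath(u')-\imath(u)&\le h,\label{gap}\\
q(x)q(y)&\le Ce^{-sj}q(u)q(v)q(u')q(v').\label{gain}
\end{align}

Apply Lemma \ref{detour} with $\eta=\frac14\min J$ and with $j'=j+\lceil2C_*\rceil+1$ in place of $j$. For $g\in A_{j'}$ and $g'\in A'_{j'}$, form the words
\[
\tilde x=(u'*g')*v,\qquad \tilde y=(u*g)*v'.
\]
Both have length $n+l$, where $l=\ell_{j'}+2K-1\le Cj$. By \eqref{join} and \eqref{gap}, both have information within $Cj$ of $t$.

The difference $\imath(\tilde x^i)-\imath(\tilde y^i)$ is at most $h$ for $i<k$. At $i=k-1+\ell_{j'}+K$, it is at least $h-j+j'-2C_*>h$. Its first crossing of $h$ therefore determines $k$ up to $Cj$ possibilities. Given $k$, the pair $(\tilde x,\tilde y)$ determines $(x,y,g,g')$ up to $(K+1)^4|\cX|^2$ possibilities.

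Let $U_j$ be the weight of the words of length $n+l$ with $|\imath-t|\le Cj$. Multiply \eqref{gain} by $q(g)q(g')$ and sum over $x,y,g,g'$. Dividing by the weights of $A_{j'}$ and $A'_{j'}$, we obtain
\begin{equation}\label{class}
\sum_{(x,y)\text{ of class }j}q(x)q(y)\le Cj\,e^{-sj+2\eta j}U_j^2\le Cj\,e^{-sj/2}U_j^2 .
\end{equation}

To bound $U_j$, cut each word after $n$ letters, and call its suffix $z$. Group the words according to $z$ and to the integer part $i$ of the defect plus $\ln K$. Within a group, the prefix has information within $Cj$ of $t-\imath(z)-i$. For $\kappa\le\frac12\min J$, it follows from \eqref{defect} and \eqref{Z} that
\begin{align*}
U_j&\le Cj\,\bar f(t)\sum_{i\ge0}e^{-si}\sum_{z}q(z)\,e^{\kappa(\imath(z)+i+Cj)}\\
&\le Cj\,\bar f(t)\,e^{C\kappa j}\,e^{l(\Lambda(s-\kappa)-\Lambda(s))}\ \le\ Cj\,e^{C'\kappa j}\bar f(t).
\end{align*}
Here $C'$ does not depend on $\kappa$, because $\Lambda$ is locally Lipschitz. Choose $\kappa$ so that $2C'\kappa\le\frac14\min J$. Summing \eqref{class} over $j$ proves \eqref{mid}.

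The function $\ln\bar f$ is $\kappa$-Lipschitz. By \eqref{mid}, for all real $a,b,y,y'$,
\[
e^{-\kappa|y-a|-\kappa|y'-b|}f(y)f(y')\le C\bar f\Big(\frac{a+b}2\Big)^2 .
\]
Taking suprema shows that $\ln\bar f$ is midpoint concave up to an additive constant $C_1$. On an interval $[a,b]$, let $\Delta$ be the largest excess of the chord over $\ln\bar f$. A maximizing point is the midpoint of the nearer endpoint and another point of $[a,b]$, so $\Delta\le\Delta/2+C_1$. Thus the least concave majorant of $\ln\bar f$ exceeds it by at most $2C_1$. This proves (a).

For (b), write $\sigma=\sigma_n(s)$. The function $f$ is the density of $\imath-U$, where $U$ is independent and uniform on $[0,1)$. Since $\bar f(t)\le C\sum_{i\in\mathbb Z}e^{-\kappa|i-t|}f(i)$, we have $\int F\le C$. Let $G=F(t_0)\le C$ be the maximum of $F$. Log-concavity gives
\[
f(t)\le F(t)\le G\,e^{1-cG|t-t_0|}.
\]
A density bounded by $G$ has variance at least $1/(12G^2)$, so $1/G\asymp1+\sigma$. Consequently
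\begin{equation}\label{tail}
f\le\frac C{1+\sigma},\qquad p_{n,s}\{|\imath-t_0|\ge y\}\le Ce^{-cy/(1+\sigma)} .
\end{equation}

Now take any $\eta>0$, any $j$, and $n$ large. Split the possible words of length $n-\ell_j-K$ at a median of $\imath$. Join the lower part with $A_j$ and the upper part with $A'_j$. This produces two sets, each of probability at least $c_\eta e^{-\eta j}$, whose informations are separated by $j-2C_*$. If $j$ is large enough in terms of $\eta$, then \eqref{tail} forces $1+\sigma\ge c/\eta$. Hence $\sigma\to\infty$ uniformly. The fourth moment bound and \eqref{up} now follow from \eqref{tail}.

By the fourth moment bound and H\"older's inequality, both the positive and the negative part of $\imath-m_n(s)$ have mean at least $c\sigma$. So each of the two events $\{c\sigma\le\pm(\imath-m_n(s))\le C\sigma\}$ has probability bounded below. Thus $f\ge c/\sigma$ at a point on each side of the mean, at distance at least $c\sigma$ from it. By (a), $\bar f(t)\ge c/\sigma$ between these points. In view of \eqref{up}, this requires $f(y)\ge c/\sigma$ for some $y$ at bounded distance from $t$, which proves \eqref{low}.
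\end{IEEEproof}

Let $N_n(t)$ be the number of words of length $n$ with $\imath\le t$.

\begin{theorem}[NEP for Decoupled Sources]\label{t2}
Let $X$ be decoupled and not flat. There are $c>0$ and $n_0$ such that (a) and (b) hold uniformly for $n\ge n_0$, $s\in J$ and $|t-m_n(s)|\le c\,\sigma_n(s)$.
\begin{itemize}
\item[(a)] If $\lambda\ge0$, then
\begin{equation}\label{nep}
\Pr\{\imath(X^n)>t\}\asymp\frac{Z_n(s)e^{-\lambda t}}{1+|\lambda|\sigma_n(s)} .
\end{equation}
If $\lambda\le0$, the same estimate holds for $\Pr\{\imath(X^n)\le t\}$.
\item[(b)] We have
\begin{equation}\label{count}
N_n(t)\asymp Z_n(s)e^{st}/\sigma_n(s),
\end{equation}
and the upper bound holds for every real $t$.
\item[(c)] For each $s$, $\sigma_n(s)=n^{1/2+o(1)}$. Moreover, $(\imath(X^n)-nH)/\sigma_n(1)$ converges in law to a standard Gaussian variable.
\end{itemize}
\end{theorem}

\begin{IEEEproof}[Proof of Theorem \ref{t2}]
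With expectations taken under $p_{n,s}$,
\begin{align*}
\Pr\{\imath(X^n)>t\}&=Z_n(s)e^{-\lambda t}\,\E\big[e^{-\lambda(\imath-t)};\ \imath>t\big],\\
N_n(t)&=Z_n(s)e^{st}\,\E\big[e^{-s(t-\imath)};\ \imath\le t\big],
\end{align*}
and the left tail has a similar expression. Divide the half-line into windows of length $3L$. Apply \eqref{up} to all windows, and \eqref{low} to those within a small multiple of $\sigma_n(s)$ of $t$. Each expectation is also at most $1$. Summing the geometric series gives (a) and (b).

For (c), fix $s$ and let $X$ follow the two-sided version of $\mu_s$. By \eqref{defect} and Lemma \ref{gibbs}, all defects have uniformly exponential tails. Let $v_n\asymp\sigma_n^2(s)$ be the variance of $\imath(X^n)$, and let $V_n$ be the standardized version of $\imath(X^n)$. The $V_n$ have bounded fourth moments. Shifting time by one step changes $V_n$ by $O(v_n^{-1/2})$ in $L^2$. Hence, for Lipschitz $\psi$, every weak limit of $\psi(V_n)-\E\psi(V_n)$ is shift invariant, and is therefore zero.

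The joint law of past and future has a bounded density with respect to the product of their laws. So conditional expectation given the past is a compact operator on square integrable functions of the future. It follows that
\[
\big\|\E[\psi(V_n)\mid X_0,X_{-1},\dots]-\E\psi(V_n)\big\|_2\to0 .
\]
Cut a word of length $n$ in half, and take $\psi(y)=y$ and then $\psi(y)=e^{i\omega y}$. Writing $\chi_n$ for the characteristic function of $V_n$, we get
\[
v_n=(2+o(1))\,v_{\lfloor n/2\rfloor},\qquad \chi_n(\omega)=\chi_{\lfloor n/2\rfloor}(\omega/\sqrt2)^2+o(1).
\]
The first relation gives $v_n=n^{1+o(1)}$. Iterating the second $k$ times and using the moment bound gives $\limsup_n|\chi_n(\omega)-e^{-\omega^2/2}|=O(2^{-k/2})$ for each fixed $\omega$. Let $k\to\infty$. Finally, for $s=1$ the mean defect lies in $[0,\ln K]$, so $m_n(1)=nH+O(1)$.
\end{IEEEproof}

\begin{remark}
At $t=m_n(s)$, the numerator of \eqref{nep} is the optimized Chernoff bound. On the interval $m_n(J)$, \eqref{count} shows that $\ln N_n(t)$ is within $O(1)$ of the concave function $\min_{s\in J}[st+\ln Z_n(s)-\ln\sigma_n(s)]$.
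\end{remark}

\begin{remark}
Condition \eqref{L} cannot be dropped. An equal mixture of two non-uniform IID sources with different entropies satisfies \eqref{U} with $K=2$. It has $\sigma_n(1)\asymp n$ and $\max f\asymp n^{-1/2}$, in violation of \eqref{up}.
\end{remark}

\begin{remark}
Decoupling conditions of this type are known to give large deviation principles \cite{CJPS} and unique equilibrium states \cite{Feng}. Those results concern the exponential scale, whereas Theorem \ref{t2} is accurate to a constant factor. Exchanging the tails of crossing paths is a classical device \cite{KM}, and the passage from approximate to exact concavity is in the spirit of \cite{HU}.
\end{remark}

\section{Strong NEP for Hidden Markov Sources}\label{s3}

\begin{definition}
A decoupled source is a \emph{matrix source} if the words $w$ in \eqref{L} can all be taken of one length $\ell$, and there are real square matrices $M_a$, $a\in\cX$, such that
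\[
p(x)\asymp\|M_x\|,\qquad M_x=M_{x_n}\cdots M_{x_1},
\]
over all words $x=x_1\cdots x_n$.
\end{definition}

Every source of Example 1 with an aperiodic chain is a matrix source, with $M_a(j,i)=\Pr\{S_1=j,X_1=a\mid S_0=i\}$.

\emph{Example 2 (Repeated Quantum Measurements):} Let $p(x)=\operatorname{tr}M_x(\varrho)$, where the $M_a$ are completely positive maps whose sum $M$ is a primitive channel with invariant state $\varrho>0$. Positivity gives $p(x)\asymp\|M_x\|$. For large $\ell$, we have $M^\ell(\varrho')\ge\varrho/2$ for every state $\varrho'$, and this gives \eqref{L} with $|w|=\ell$. So this is also a matrix source.

Define $\xi(y)=e^{y^2/2}Q(y)$. For $y\ge0$, both $\xi(y)$ and $-\xi'(y)/\xi(y)$ are $\asymp1/(1+y)$.

\begin{theorem}[Strong NEP]\label{t3}
Let $X$ be a matrix source that is not flat. Then $\Lambda$ is real analytic on $(0,\infty)$, and $\sigma^2(s):=\Lambda''(s)>0$. Put
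\[
\delta=-\Lambda'(s)-H,\qquad r(\delta)=\lambda(H+\delta)-\Lambda(s).
\]
Uniformly for $s\in J$ and large $n$, we have $\sigma_n(s)\asymp\sqrt n$ and the following hold.
\begin{itemize}
\item[(a)] If $\lambda\ge0$, then
\begin{equation}\label{strong}
\Pr\Big\{\frac1n\imath(X^n)>H+\delta\Big\}=\xi\big(\sqrt n\,|\lambda|\sigma(s)\big)\,e^{-nr(\delta)+O(|\lambda|+n^{-1/2})}.
\end{equation}
If $\lambda\le0$, the same formula holds for the complementary event. In both cases,
\begin{equation}\label{count2}
N_n\big(n(H+\delta)\big)\asymp n^{-1/2}e^{n(H+\delta-r(\delta))}.
\end{equation}
\item[(b)] With $\sigma=\sigma(1)$,
\[
\sup_y\big|\Pr\{\imath(X^n)>nH+y\sigma\sqrt n\}-Q(y)\big|\le C/\sqrt n .
\]
\end{itemize}
\end{theorem}

The products $M_x$ need not approach rank one, so we first replace them by products that do. Let $s_1(x)\ge s_2(x)\ge\cdots$ be the singular values of $M_x$, continued by zeros. Let $d$ be the largest integer for which $s_d(x)/s_1(x)$ is bounded away from zero over possible words. Put
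\[
B_x=\wedge^dM_x,\qquad b(x)=\|B_x\|,\qquad \zeta(x)=\frac{\|\wedge^2B_x\|}{b(x)^2}=\frac{s_{d+1}(x)}{s_d(x)} .
\]
Then $b(x)\asymp p(x)^d$ and $\inf_x\zeta(x)=0$. Fix $\alpha>0$ with $2d\alpha<\min J$. Below, $\theta<1$ denotes a constant that may change from line to line, and sums run over possible words.

\begin{lemma}\label{contract}
For each $s\in J$, $\sum_{|x|=n}q(x)\zeta(x)^\alpha\le C\theta^n$, with constants that may depend on $s$.
\end{lemma}

\begin{IEEEproof}[Proof of Lemma \ref{contract}]
The weight
\[
W(x)=b(x)^{s/d-2\alpha}\|\wedge^2B_x\|^\alpha e^{-|x|\Lambda(s)}\asymp q(x)\zeta(x)^\alpha
\]
is submultiplicative, and its sums $W_n$ over words of length $n$ are bounded. It suffices to find one $n$ with $W_n<1$.

Suppose that $W_n\ge1$ for all $n$. Under the probability law $W(x)/W_n$, a word $u$ occurs at any given position with probability at most $CW(u)$. Average over positions and pass to a subsequential limit. This gives a stationary measure $\mu$ with $\mu(u)\le C\zeta(u)^\alpha\mu_s(u)$. Since $\mu_s$ is ergodic, $\mu=\mu_s$. Then $\zeta$ is bounded away from zero, a contradiction.
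\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{t3}]
\emph{Step 1: a family of operators.} Consider the even $\alpha$-H\"older functions on the unit sphere of the space on which the $B_x$ act, using the projective metric $|e\wedge e'|$. Write $[g]$ for the H\"older seminorm. For complex $z$ with $\Re z>2d\alpha$, define
\[
\cL_zg(e)=\sum_{a\in\cX}|B_ae|^{z/d}\,g\big(B_ae/|B_ae|\big),
\]
where terms with $B_ae=0$ are omitted. The power $\cL_z^n$ is the same sum taken over words of length $n$.

If $|B_xe|\ge|B_xe'|>0$, the images of $e$ and $e'$ are at distance at most $\zeta(x)b(x)^2|e\wedge e'|/|B_xe'|^2$. Also, $y\mapsto y^{z/d}$ is $\alpha$-H\"older on $[0,1]$. So the term indexed by $x$ has seminorm at most
\[
b(x)^{\Re z/d}\big(\zeta(x)^\alpha[g]+C\|g\|_\infty\big),
\]
with $C$ locally bounded in $z$. Being locally bounded and pointwise analytic, $z\mapsto\cL_z$ is analytic in operator norm.

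Fix $s\in J$, and put $\cL=e^{-\Lambda(s)}\cL_s$. By \eqref{Z} and Lemma \ref{contract},
\[
\|\cL^ng\|_\infty\le C\|g\|_\infty,\qquad[\cL^ng]\le C\theta^n[g]+C\|g\|_\infty .
\]
Under these inequalities, the theorem of Ionescu Tulcea and Marinescu (see \cite{HH}) gives $\cL^n=\sum_j\omega_j^n\Pi_j+O(\theta^n)$. The sum is finite, $|\omega_j|=1$, and the $\Pi_j$ are disjoint projections of finite rank. Choose $n_k\to\infty$ such that $\cL^{n_k}\to\Pi=\sum_j\Pi_j$. Then $\Pi$ is positive. The function $\phi=\Pi1$ is nonzero, because by \eqref{Z} the average of $\cL^n1$ over the sphere is bounded below.

\emph{Step 2: $\Pi$ has rank one.} Let $g\ge0$ be a nonzero function in the range of $\Pi$. We claim that $g\ge c\phi$ for some $c>0$.

Put $\tau=s/d$, and extend $g$ to a $\tau$-homogeneous function. The extension is $\alpha$-H\"older on bounded sets. Write $B_x=b(x)\big(a_xe_x^{T}+O(\zeta(x))\big)$ with unit vectors $a_x,e_x$. For possible $u,v$, take $w$ of length $\ell$ from \eqref{L}. Then
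\[
B_{uwv}\,e=b(u)b(v)\big[\langle e_u,e\rangle\langle e_v,B_wa_u\rangle a_v+O(\zeta(u)+\zeta(v))\big].
\]
Since $b(uwv)\ge c\,b(u)b(v)$, we have $|\langle e_v,B_wa_u\rangle|\ge c-C(\zeta(u)+\zeta(v))$. Hence
\[
g(B_{uwv}e)\ge b(u)^\tau b(v)^\tau\big[c\,|\langle e_u,e\rangle|^\tau g(a_v)-C\zeta(u)^\alpha-C\zeta(v)^\alpha\big].
\]
The same approximation and Lemma \ref{contract} give
\begin{align*}
\sum_{|u|=m}q(u)|\langle e_u,e\rangle|^\tau&\ge c\,\cL^m1(e)-C\theta^m,\\
\sum_{|v|=m'}q(v)g(a_v)&\ge c\|\cL^{m'}g\|_\infty-C\theta^{m'} .
\end{align*}
The norms $\|\cL^{m'}g\|_\infty$ are bounded below, since $g$ is a nonzero element of the range of $\Pi$. Summing over $u$ and $v$, we get for large $m'$
\[
\cL^{m+\ell+m'}g\ge c\,\cL^m1-C\theta^m-C\theta^{m'} .
\]
Take $m=n_k$ and $m+\ell+m'=n_{k'}$. Letting $k'\to\infty$ and then $k\to\infty$ proves the claim.

Any real $g$ in the range of $\Pi$ satisfies $|g|\le\|g\|_\infty\phi$. Let $y$ be the largest number with $g\ge y\phi$. The claim forces $g-y\phi=0$. Thus $\Pi$ has rank one, and by positivity its eigenvalue is $1$. So $e^{\Lambda(s)}$ is a simple eigenvalue of $\cL_s$, and the rest of the spectrum lies in a smaller disc.

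\emph{Step 3: a substitute for $\imath$.} From now on, let $\phi$ belong to $s=1$. Write $\Pi g=\nu(g)\phi$, where $\nu$ is a probability measure with $\nu(\phi)=1$. Give the pair $(e,x)$, $x\in\cX^n$, the law
\[
|B_xe|^{1/d}\,\phi\big(B_xe/|B_xe|\big)\,\nu(de).
\]
Since $\cL_1\phi=\phi$ and $\nu\cL_1=\nu$, the $x$-marginals define a stationary measure. This measure is at most $Cp$, so by ergodicity it equals $p$.

Put $\jmath=-d^{-1}\ln|B_xe|$. The form of the joint law gives
\begin{equation}\label{proxy}
\jmath\ge\imath(x)-C,\qquad \Pr\{\jmath>\imath(x)+y\mid x\}\le Ce^{-y}.
\end{equation}
Moreover, $\Phi_n(z):=\E e^{(1-z)\jmath}=\nu(\cL_z^n\phi)$. By \eqref{proxy}, $\Phi_n(s)\asymp Z_n(s)$ for real $s>0$.

By Step 2 and analytic perturbation of a simple eigenvalue,
\[
\Phi_n(z)=A(z)\rho(z)^n+O\big(\theta^ne^{n\Lambda(s)}\big)
\]
on a disc around $s$, where $A$ and $\rho$ are analytic. Comparison with \eqref{Z} shows that $A(s)\ne0$, and that $\rho=e^\Lambda$ at real points near $s$. Hence $\Lambda$ is analytic. By compactness, for large $n$,
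\begin{equation}\label{quasi}
\ln\Phi_n(z)=n\Lambda(z)+R_n(z)
\end{equation}
on a complex neighborhood of $J$. Here $R_n$ is analytic, $R_n$ and its first two derivatives are uniformly bounded, and $R_n(1)=0$.

Tilt the joint law by $e^{\lambda\jmath}$, and write $\E'$ for the tilted expectation. Then $\jmath$ has variance $n\Lambda''(s)+O(1)$. By \eqref{proxy}, the tilted $x$-marginal is $\asymp p_{n,s}$, and $\E'(\jmath-\imath)^2\le C$. Since $\sigma_n(s)\to\infty$ by Theorem \ref{t1}, we conclude that $\Lambda''(s)>0$ and $\sigma_n(s)\asymp\sqrt n$. At $s=1$, comparison of the means gives $-\Lambda'(1)=H$.

\emph{Step 4: the tails.} Put $t=n(H+\delta)$. By \eqref{quasi}, for $|\omega|$ below a fixed constant,
\[
\E'e^{i\omega(\jmath-t)}=\exp\big(-n\sigma^2(s)\omega^2/2+O(|\omega|+n|\omega|^3)\big).
\]
Esseen's smoothing inequality \cite{Pet} shows that the tilted distribution function of $\jmath-t$ is uniformly within $C/\sqrt n$ of that of $N(0,n\sigma^2(s))$.

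To return to $\imath$, use \eqref{proxy} and the upper bound in \eqref{count}. For every real $y$,
\begin{equation}\label{back}
\big|\Pr\{\imath>y\}-\Pr\{\jmath>y\}\big|\le Ce^{-y}N_n(y+C)\le Cn^{-1/2}e^{n\Lambda(s)-\lambda y}.
\end{equation}
Taking $s=1$ proves (b).

Let $\lambda\ge0$. The function $y\mapsto e^{-\lambda y}1\{y>0\}$ has total variation at most $2$. Integration by parts, as in \cite{YM}, therefore gives
\begin{align*}
\Pr\{\jmath>t\}&=\Phi_n(s)e^{-\lambda t}\,\E'\big[e^{-\lambda(\jmath-t)};\ \jmath>t\big]\\
&=e^{-nr(\delta)+O(\lambda)}\big[\xi(\sqrt n\,\lambda\sigma(s))+O(n^{-1/2})\big].
\end{align*}
Together with \eqref{back}, this proves \eqref{strong} for $0\le\lambda\le\lambda_0$, where $\lambda_0$ is a small constant.

For the remaining range, note that $m_n/n\to-\Lambda'$ locally uniformly, by \eqref{Z} and convexity. So $m_n(s_n)=t$ for some $s_n$, and $s_n\to s$ uniformly. The point $s_n$ minimizes $y\mapsto Z_n(y)e^{yt}$. Hence \eqref{Z} gives $Z_n(s_n)e^{s_nt}\asymp e^{n\Lambda(s)+st}$. Apply Theorem \ref{t2} at $s_n$, on a slightly larger interval than $J$. This gives \eqref{strong} for $\lambda\ge\lambda_0$, and \eqref{count2} for all $s\in J$. The left tail is treated in the same way.
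\end{IEEEproof}

\begin{remark}
Projective transfer operators are a standard tool for contracting matrix products \cite{GL,HH}. For non-invertible matrices, Berry--Esseen bounds are known under a purification hypothesis \cite{BHP}, and analyticity of $\Lambda$ under a contraction hypothesis \cite{Hau}. For irreducible nonnegative families, differentiability was proved in \cite{FL}. Theorem \ref{t3} needs neither invertibility nor contraction. The use of an exterior power follows the invertible theory \cite{BQ}, and the absolute continuity argument in Lemma \ref{contract} is in the spirit of \cite{BM}.
\end{remark}

\section{NEP With Respect to Conditional Entropy and Mutual Information}\label{s4}

Now let $X_i$ and $Y_i$ both be functions of $S_i$, where $S$ is a stationary, irreducible and aperiodic Markov chain with finitely many states. Let $I_n$ denote either
\[
-\ln p(X^n|Y^n)\qquad\text{or}\qquad\ln\frac{p(Y^n|X^n)}{p(Y^n)} ,
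\]
and let $I$ be the corresponding rate, $H(X|Y)$ or $I(X;Y)$. For these quantities we treat only the Gaussian regime.

\begin{theorem}[NEP With Respect to $H(X|Y)$ and $I(X;Y)$]\label{t4}
The limit $\sigma_I^2=\lim n^{-1}\operatorname{Var}I_n$ exists. If $\sigma_I=0$, then $\E(I_n-nI)^2$ is bounded. If $\sigma_I>0$, then
\[
\sup_y\big|\Pr\{I_n>nI+y\sigma_I\sqrt n\}-Q(y)\big|\le C/\sqrt n .
\]
\end{theorem}

\begin{IEEEproof}[Proof of Theorem \ref{t4}]
Each of $X$, $Y$ and $(X,Y)$ is a matrix source, and $I_n$ is a signed sum of their three informations. Replace each information by its own $-d^{-1}\ln b$. This defines a functional $G$ of the states on an interval, with $|I_n-G[1,n]|\le C$. By \eqref{defect}, the defects of $G$ have uniformly exponential tails.

We first show that, for consecutive intervals $A_1,A_2,A_3$,
\begin{equation}\label{local}
\big\|G(A_1A_2A_3)-G(A_1A_2)-G(A_2A_3)+G(A_2)\big\|_3\le C\theta^{|A_2|}.
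\end{equation}
Consider one of the three sources, and let $u,w,v$ be its words on these intervals. Put $\gamma=\zeta(w)b(u)b(w)b(v)/b(uwv)$. Let $\beta_1=|B_u^Te_w|/b(u)$ and $\beta_2=|B_va_w|/b(v)$, both of which are at most $1$. The ratios
\[
\frac{b(uw)}{b(u)b(w)},\qquad\frac{b(wv)}{b(w)b(v)},\qquad\frac{b(uwv)}{b(u)b(w)b(v)}
\]
are within $\zeta(w)$ of $\beta_1$, $\beta_2$ and $\beta_1\beta_2$, respectively. So this source contributes $O(\gamma)$ to the expression in \eqref{local} whenever $\gamma\le1/4$. By \eqref{U} and Lemma \ref{contract}, which does not require non-flatness,
\[
\E\gamma^\alpha\le C\sum_{u,w,v}p(u)p(w)p(v)\zeta(w)^\alpha\le C\theta^{|A_2|}.
\]
The contribution is also a difference of two defects, so its sixth moment is bounded. Markov's inequality and the Cauchy--Schwarz inequality now give \eqref{local}.

Put $g_k^{(m)}=G[k-m,k]-G[k-m,k-1]$. By \eqref{local}, these variables converge as $m\to\infty$ to a stationary sequence $g_k$, with $\|g_k-g_k^{(m)}\|_3\le C\theta^m$. Since $G[1,n]=\sum_{k=1}^ng_k^{(k-1)}$, the difference $I_n-\sum_{k=1}^ng_k$ is bounded in $L^3$. Hence $\E g_0=I$. The covariances of the $g_k$ decay exponentially, so $\operatorname{Var}\sum_{k=1}^ng_k=n\sigma_I^2+O(1)$. This proves the first two assertions.

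Assume $\sigma_I>0$. We invoke the following theorem of Jirak \cite{Jir}.

\begin{lemma}\label{jirak}
Let $g_k=g(\varepsilon_k,\varepsilon_{k-1},\dots)\in L^3$, where the $\varepsilon_k$ are IID. Let $g_k'$ be obtained by replacing $\varepsilon_0$ with an independent copy. Suppose that $\sum_{k\ge1}k^2\|g_k-g_k'\|_3<\infty$ and $\sum_{k\in\mathbb Z}\operatorname{Cov}(g_0,g_k)>0$. Then the distribution function of the standardized sum of $g_1,\dots,g_n$ is uniformly within $O(n^{-1/2})$ of the standard Gaussian one.
\end{lemma}

Realize $S_k=\varepsilon_k(S_{k-1})$ by IID random maps that move distinct states independently. Since the chain is irreducible and aperiodic, compositions of these maps become constant after a time with an exponential tail. So $g_k$ has the required form, and comparison with $g_k^{(\lfloor k/2\rfloor)}$ gives $\|g_k-g_k'\|_3\le C\theta^k$. Thus Lemma \ref{jirak} applies.

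It remains to pass from $\sum g_k$ to $I_n$ without losing a logarithmic factor. Take $m=\lceil C\ln n\rceil$ with $C$ large, and put
\[
T=\sum_{k=1}^ng_k^{(m)},\qquad R=\sum_{k=1}^m\big(g_k^{(k-1)}-g_k^{(m)}\big).
\]
Then $\E|R|\le C$, and $R$ is measurable with respect to $\mathcal F=\sigma(S_k:k\le m)$. Outside an event of probability $O(1/n)$, both $I_n$ and $\sum_{k=1}^ng_k$ are within $|R|+C$ of $T$. It therefore suffices to show that
\begin{equation}\label{anti}
\sup_t\Pr\{|T-t|\le1\mid\mathcal F\}\le C/\sqrt n .
\end{equation}

Condition on all states outside the blocks $(10jm,10jm+m]$, for $1\le j\le N=\lfloor n/(10m)\rfloor-1$. The blocks become independent. Up to a conditionally constant term, $T$ equals $\sum_jT_j$, where $T_j$ is the sum of $g_k^{(m)}$ over $10jm<k\le10jm+2m$. Let $\chi_j(\omega)$ be the modulus of the conditional characteristic function of $T_j$. It depends only on the states in the window $(10jm-m,10jm+2m]$. For large $n$, the law of this window given $\mathcal F$ and the earlier windows dominates half of its stationary law. Therefore
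\begin{equation}\label{prod}
\big|\E[e^{i\omega T}\mid\mathcal F]\big|\le\big(1-\tfrac12\E[1-\chi_1(\omega)]\big)^N .
\end{equation}

Let $A$ consist of the first $l\le m$ positions of the first block. Obtain $T_1'$ and $G'(A)$ by resampling the states in $A$, given all other states. By Jensen's inequality,
\[
2\,\E[1-\chi_1(\omega)]\ge\E\big[1-\cos\omega(T_1-T_1')\big].
\]
By \eqref{local}, $T_1-T_1'$ differs from $G(A)-G'(A)$ by a term bounded in $L^1$. Removing $\lceil l^{1/4}\rceil$ positions from each end of $A$ changes $G(A)$ and $G'(A)$ by $o(\sqrt l)$ in $L^1$. The two middle parts are asymptotically independent and stationary in total variation. Hence $(T_1-T_1')/\sqrt l$ tends in law to $N(0,2\sigma_I^2)$ as $l\to\infty$, uniformly in $m\ge l$. In particular,
\[
\Pr\{\sqrt l\le|T_1-T_1'|\le2\sqrt l\}\ge c\qquad\text{for }l\ge l_0 .
\]

For $|\omega|\le\omega_0=l_0^{-1/2}$, take $l=\min(m,\lfloor\omega^{-2}\rfloor)$. Then $\E[1-\chi_1(\omega)]\ge c\min(1,m\omega^2)$. By Esseen's concentration inequality \cite{Pet} and \eqref{prod}, the left side of \eqref{anti} is at most
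\[
C\int_{-\omega_0}^{\omega_0}\exp\big(-c\min(n/m,\,n\omega^2)\big)\,d\omega\le C/\sqrt n .
\]
This proves \eqref{anti} and the theorem.
\end{IEEEproof}

\section{NEP Application to Fixed Rate Source Coding}\label{s5}

Let $M^*(n,\epsilon)$ be the smallest size of a set of words of length $n$ with probability at least $1-\epsilon$. Thus $n^{-1}\ln M^*(n,\epsilon)$ is the minimum rate of a fixed rate code with error probability at most $\epsilon$. Let $M^*_Y(n,\epsilon)$ be the smallest number of codewords when the decoder, but not the encoder, also observes $Y^n$.

\begin{theorem}\label{t5}
The following hold for large $n$.
\begin{itemize}
\item[(a)] Let $X$ be decoupled and not flat. For fixed $\epsilon\in(0,1)$,
\[
\ln M^*(n,\epsilon)=nH+\sigma_n(1)\big(Q^{-1}(\epsilon)+o(1)\big).
\]
Uniformly for $s$ in compact subsets of $(0,1)$, the choice $\epsilon=e^{-D(p_{n,s}\|p)}/\sigma_n(s)$ gives
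\[
\ln M^*(n,\epsilon)=H(p_{n,s})-\ln\sigma_n(s)+O(1).
\]
\item[(b)] Let $X$ be a matrix source that is not flat. In the notation of Theorem \ref{t3}, let $\epsilon_n(s)$ be $\xi(\sqrt n|\lambda|\sigma(s))e^{-nr(\delta)}$ if $\lambda\ge0$, and one minus this quantity if $\lambda<0$. Uniformly for $s\in J$,
\begin{equation}\label{code}
\ln M^*(n,\epsilon_n(s))=n\big(H+\delta-r(\delta)\big)-\tfrac12\ln n+O(1).
\end{equation}
In particular, for fixed $\epsilon\in(0,1)$,
\begin{equation}\label{third}
\ln M^*(n,\epsilon)=nH+\sqrt n\,\sigma(1)Q^{-1}(\epsilon)-\tfrac12\ln n+O(1).
\end{equation}
\item[(c)] Let $(X,Y)$ be as in Section \ref{s4}, with $I=H(X|Y)$ and $\sigma_I>0$. For fixed $\epsilon\in(0,1)$,
\[
\ln M_Y^*(n,\epsilon)=nH(X|Y)+\sqrt n\,\sigma_IQ^{-1}(\epsilon)+O(\ln n).
\]
\end{itemize}
\end{theorem}

\begin{IEEEproof}[Proof of Theorem \ref{t5}]
Write $\beta(t)=\Pr\{\imath(X^n)>t\}$. An optimal set consists of the most probable words. Hence
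\begin{equation}\label{sand}
\beta(t_1)>\epsilon\ge\beta(t_2)\quad\Longrightarrow\quad N_n(t_1)<M^*(n,\epsilon)\le N_n(t_2).
\end{equation}

(a) We have $N_n(t)\le e^t$, and a set of $M$ words has probability at most $1-\beta(t)+Me^{-t}$. The first assertion follows from these two facts and Theorem \ref{t2}(c). For the second, note that
\[
D(p_{n,s}\|p)=\lambda m_n(s)-\ln Z_n(s),\qquad H(p_{n,s})=s\,m_n(s)+\ln Z_n(s).
\]
By \eqref{nep}, $\beta(m_n(s)+y)\asymp\epsilon e^{-\lambda y}$ for $|y|\le c\,\sigma_n(s)$. So \eqref{sand} applies with $t_1$ and $t_2$ at a large constant distance from $m_n(s)$. Now use \eqref{count}.

(b) Regard $\epsilon_n$ as a function of $t=n(H+\delta)$, with $J$ slightly enlarged. We have $d\lambda/dt=1/(n\sigma^2(s))$ and $d(nr)/dt=\lambda$. For $\lambda\ge0$, put $y=\sqrt n\lambda\sigma(s)$. Then
\[
\frac{d}{dt}\ln\epsilon_n=-\lambda+\frac{\xi'(y)}{\xi(y)}\cdot\frac{1+O(\lambda)}{\sigma(s)\sqrt n}\le-c\big(\lambda+n^{-1/2}\big).
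\]
The same calculation applies to $1-\epsilon_n$ when $\lambda\le0$. Thus $\ln[\epsilon_n/(1-\epsilon_n)]$ decreases in $t$ at a rate of at least $c(|\lambda|+n^{-1/2})$.

By \eqref{strong}, this function differs from $\ln[\beta/(1-\beta)]$ by at most $C(|\lambda|+n^{-1/2})$. Hence \eqref{sand} applies with $t_1=t-L'$ and $t_2=t+L'$, for a large constant $L'$. The derivative of $n(H+\delta-r(\delta))$ with respect to $t$ is $s$, which is bounded. So \eqref{count2} gives \eqref{code}.

For fixed $\epsilon$, Theorem \ref{t3}(b) lets us take $t_1$ and $t_2$ within $O(1)$ of $nH+\sqrt n\,\sigma(1)Q^{-1}(\epsilon)$. At these points $nr(\delta)=O(1)$, and \eqref{third} follows.

(c) Put $\gamma=\frac12\ln n$. Random binning into $M$ bins achieves an error probability of at most $\Pr\{I_n>\ln M-\gamma\}+e^{-\gamma}$. Every code with $M$ codewords has an error probability of at least $\Pr\{I_n>\ln M+\gamma\}-e^{-\gamma}$. These are the standard information spectrum bounds \cite{TSH}. Apply Theorem \ref{t4} to both.
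\end{IEEEproof}

\begin{remark}
In \eqref{code}, the parameter $s$ may vary with $n$ within $J$. The formula therefore covers constant, polynomially small, sub-exponentially small and exponentially small error probabilities. These are the regimes considered for IID sources in \cite{YM}, and here the remainder is $O(1)$ in all of them.
\end{remark}

\begin{remark}
Second-order rates for Markov sources are given in \cite{KV}. With side information, the finite-length analysis of \cite{HW} assumes that $(X,Y)$ is Markov and that $Y$ is not hidden. Part (c) needs neither assumption, although it does not determine the third-order term.
\end{remark}

\begin{thebibliography}{99}
\bibitem{YM} E.-H. Yang and J. Meng, ``Non-asymptotic equipartition properties for independent and identically distributed sources,'' arXiv:1204.3661, 2012.
\bibitem{BR} R. R. Bahadur and R. Ranga Rao, ``On deviations of the sample mean,'' \emph{Ann. Math. Statist.}, vol. 31, 1960.
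\bibitem{Ibr} I. A. Ibragimov, ``Some limit theorems for stationary processes,'' \emph{Theory Probab. Appl.}, vol. 7, 1962.
\bibitem{KV} I. Kontoyiannis and S. Verd\'u, ``Lossless data compression at finite blocklengths,'' arXiv:1212.2668, 2012.
\bibitem{Han} G. Han, ``Limit theorems in hidden Markov models,'' arXiv:1102.0365, 2011.
\bibitem{GL} Y. Guivarc'h and \'E. Le Page, ``Simplicit\'e de spectres de Lyapounov et propri\'et\'e d'isolation spectrale pour une famille d'op\'erateurs de transfert sur l'espace projectif,'' in \emph{Random Walks and Geometry}. de Gruyter, 2004.
\bibitem{BHP} T. Benoist, A. Hautec{\oe}ur, and C. Pellegrini, ``Quantum trajectories. Spectral gap, quasi-compactness and limit theorems,'' preprint, 2024.
\bibitem{Kai} T. Kaijser, ``A limit theorem for partially observed Markov chains,'' \emph{Ann. Probab.}, vol. 3, 1975.
\bibitem{BCJP} T. Benoist, N. Cuneo, V. Jak\v si\'c, and C.-A. Pillet, ``On entropy production of repeated quantum measurements II. Examples,'' \emph{J. Stat. Phys.}, vol. 182, 2021.
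\bibitem{Str} V. Strassen, ``Asymptotische Absch\"atzungen in Shannons Informationstheorie,'' in \emph{Trans. Third Prague Conf. Information Theory}, 1962.
\bibitem{Feng} D.-J. Feng, ``Equilibrium states for factor maps between subshifts,'' \emph{Adv. Math.}, vol. 226, 2011.
\bibitem{CJPS} N. Cuneo, V. Jak\v si\'c, C.-A. Pillet, and A. Shirikyan, ``Large deviations and fluctuation theorem for selectively decoupled measures on shift spaces,'' \emph{Rev. Math. Phys.}, vol. 31, 2019.
\bibitem{KM} S. Karlin and J. McGregor, ``Coincidence probabilities,'' \emph{Pacific J. Math.}, vol. 9, 1959.
\bibitem{HU} D. H. Hyers and S. M. Ulam, ``Approximately convex functions,'' \emph{Proc. Amer. Math. Soc.}, vol. 3, 1952.
\bibitem{HH} H. Hennion and L. Herv\'e, \emph{Limit Theorems for Markov Chains and Stochastic Properties of Dynamical Systems by Quasi-Compactness}. Springer, 2001.
\bibitem{Pet} V. V. Petrov, \emph{Sums of Independent Random Variables}. Springer, 1975.
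\bibitem{Hau} A. Hautec{\oe}ur, ``Analyticity of the pressure function for products of matrices,'' preprint, 2025.
\bibitem{FL} D.-J. Feng and K.-S. Lau, ``The pressure function for products of non-negative matrices,'' \emph{Math. Res. Lett.}, vol. 9, 2002.
\bibitem{BQ} Y. Benoist and J.-F. Quint, \emph{Random Walks on Reductive Groups}. Springer, 2016.
\bibitem{BM} J. Bochi and I. D. Morris, ``Equilibrium states of generalised singular value potentials and applications to affine iterated function systems,'' \emph{Geom. Funct. Anal.}, vol. 28, 2018.
\bibitem{Jir} M. Jirak, ``Berry--Esseen theorems under weak dependence,'' \emph{Ann. Probab.}, vol. 44, 2016.
\bibitem{TSH} T. S. Han, \emph{Information-Spectrum Methods in Information Theory}. Springer, 2003.
\bibitem{HW} M. Hayashi and S. Watanabe, ``Finite-length analyses for source and channel coding on Markov chains,'' arXiv:1309.7528, 2013.
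\end{thebibliography}
\end{document}
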